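# Energy-Efficient Federated Learning via Generator Steering: Tight Limits Independent of the Model Size

Claude

*Autonomous unpublished manuscript*

**Abstract—** Pre-trained generative models are increasingly used in federated learning (FL) over wireless networks, yet it is not known how much device energy a generator of a given quality can save. We study this question for smooth nonconvex losses. Let $K$ bound the Kullback–Leibler (KL) divergence of the real data from the synthetic data, and let $G^2$ bound the second moment of a sample gradient. We propose FedGS, in which devices upload short integers that the base station uses to reweight the generator. For any fixed number of devices, FedGS reaches expected gradient norm $\varepsilon$ on the real loss with $\tilde O(KG^2/\varepsilon^2)$ uplink bits over the entire training process. This total is independent of the model size, the smoothness constant and the initial optimality gap. We prove that $\Omega(KG^2/\varepsilon^2)$ bits are necessary for large models. We also prove that the $O(KG^4/\varepsilon^4)$ on-device gradient evaluations of FedGS are optimal among guarantees that hold for every smoothness constant. When a bit costs no more than a gradient evaluation, these results determine the minimax device energy up to constants, for any number of devices and any data heterogeneity.

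## I. Introduction

Cameras on vehicles, robots and headsets collect data that should be used for training but should stay on the device. Federated learning (FL) makes this possible at the price of battery energy, since devices must repeatedly compute gradients and send them over unreliable links. Pruning and quantization lower the cost of a round, but they may increase the number of rounds.

Generative models offer a further resource. In FedDPQ, Hou et al. [1] fill local datasets with samples from a pre-trained diffusion model. They then tune augmentation, pruning, quantization and transmit power to minimize the energy of the devices, treating the base station (BS) as mains-powered. Their analysis leaves the value of the generator undetermined. Its quality does not appear in the convergence bound, every upload contains at least one bit per parameter, and there is no lower bound. We therefore ask: *given a generator of known quality, what is the least energy that devices must spend to train a model on their real data?*

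Our answer uses the generator as a code for gradients. Consider the gap between the real gradient and the synthetic gradient at some model. A Gaussian projection of this gap is about as large as the norm of the gap. The same projection of one sample gradient has size about $G$. Neither quantity involves the dimension. As long as the gap exceeds $\varepsilon$, the sign of one projection lets the BS reweight the generator and remove about $\varepsilon^2/G^2$ nats of divergence. Only $K$ nats can ever be removed, however long training lasts. We call the resulting protocol FL with generator steering (FedGS).

The contributions are the following.

- **Achievability.** With $U$ devices and gradient heterogeneity $Z$, FedGS uses $\tilde O(nKG^2/\varepsilon^2)$ uplink bits in total, where $n=\min\{U,1+Z^2/\varepsilon^2\}$ (Theorem 1). It has no error floor, allows $K$ to be large, and needs no moment condition on synthetic gradients.
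- **Communication limit.** For a model with $V$ parameters, every protocol needs $\Omega(\min\{V,KG^2/\varepsilon^2\})$ bits. When $K\le1/n$, the factor $n$ is necessary as well (Theorem 2).
- **Computation and energy limits.** If the model size and smoothness are unrestricted, every protocol needs $\Omega(KG^4/\varepsilon^4)$ gradient evaluations on real data (Theorem 3). FedGS attains this order, which yields the minimax energy (Theorem 4).

As in [1], the downlink and the work of the BS are not charged. That work is polynomial when the density ratio between real and synthetic data is bounded, and it can be exponential otherwise.

Section II reviews earlier work. Section III describes the model and FedGS. Section IV analyzes convergence and formulates the energy problem. Section V establishes optimality, and Section VI concludes.

## II. Related Literature

Gradient compression has been analyzed for nonconvex losses [2], [3] and under transmission outage [4]. Its total uplink cost grows with $V$. Bounds that avoid this growth rely on structure in the loss. Examples are linear models or $\ell_1$-bounded convex problems [5], and Hessians of small trace or effective rank [6], [7]. The last two works use shared random directions, as we do, but they apply the received scalars to the model.

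Synthetic data have mostly been used to rebalance local datasets [1], [8], [9]. For training on generated data alone, [10] bounds the excess risk by the square root of a KL divergence, an error that further training does not remove. A synthetic loss can also reduce the number of real gradients when its Hessian is close to the real one [11]. Private Evolution [12] and POPri [13] adapt synthetic data to feedback from private data, and they show that this works well in practice.

The closest technique is private multiplicative weights [14], which Ullman [15] extended to convex minimization and Liu et al. [16] initialized from public data. We borrow its relative-entropy potential. In [15], each update needs an approximate minimizer of the real loss, which is a $V$-dimensional vector. Reweighting has also been used to save communication in distributed PAC learning [17]. Signs of Gaussian projections come from one-bit sensing [18], and our quadratic correction in the exponent follows ideas in [19], [20]. The first converse uses standard arguments from distributed estimation [21]. The second combines ideas from chain constructions [22] and noisy binary search [23] in a new instance whose total KL budget is limited.

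To our knowledge, no earlier work characterizes the uplink or computation cost of nonconvex FL in terms of the divergence of a generator.

## III. System Model

### A. Real and Synthetic Data

A BS serves $U$ devices. Device $u$ has a weight $\tau_u>0$, with $\sum_u\tau_u=1$, and a data distribution $P_u$. This may be a population or an empirical distribution. Let $P=\sum_u\tau_uP_u$. The sample loss $f(w,\xi)$ is differentiable in $w\in\mathbb R^V$, with gradient $g(w,\xi)$. The objective is
$$F(w)=\sum_u\tau_uF_u(w),\qquad F_u(w)=\mathbb E_{\xi\sim P_u}f(w,\xi).$$
The BS holds a generator with output distribution $Q$. Synthetic data do not enter $F$.

### B. Basic FL Framework

All parties know $f$, $Q$, the weights, and the constants of Section IV-A. The downlink is free and reliable. A protocol may be interactive and randomized, subject to three rules.

1. A device accesses its data by drawing samples from $P_u$ and evaluating $g(w,\xi)$ at models of its choice. Samples may be reused. The total number of evaluations is $W$.
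2. The BS decides which device sends next and sets its power $p$. The device replies with a packet from a prefix-free code. The packet is lost independently with probability $q_u(p)<1$, in which case it reveals nothing and may be requested again. The total number of delivered bits is $B$.
3. The protocol terminates almost surely, and the BS outputs a model $\hat w$.

### C. FL with Generator Steering

The BS maintains a model $w_t$ and a positive weight function $\omega_t$ on samples, starting from $w_1=0$ and $\omega_1\equiv1$. Define the softly clipped synthetic gradient
$$m(\omega,w)=\mathbb E_{\xi\sim Q}\big[\omega(\xi)\,h(g(w,\xi))\big],\qquad h(x)=x\,e^{-\eta^2\|x\|^2}.\tag{1}$$

FedGS runs for $H$ slots. Independent coins make each slot a *probing* slot with probability $T/H$ and a *stepping* slot with probability $N/H$. A slot may be both. All parameters are specified in (3). Slot $t$ proceeds as follows.

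**Step 1.** The BS estimates $m_t=m(\omega_t,w_t)$ by an average $\hat m_t$ over $b_0$ fresh synthetic samples.

**Step 2 (probing slots).** A new *round* opens if this is the first probe, or if a model step has occurred since the last probe. In that case the BS broadcasts $w_t$ and selects $S$ participants $u_1,\dots,u_S$:

- If $S=U$, all devices participate, with weights $\lambda_i=\tau_{u_i}$.
- If $S<U$, participants are drawn independently from $\tau$, with weights $\lambda_i=1/S$.

Participant $i$ stores the average $\hat g_i$ of $b_i$ fresh sample gradients at $w_t$. If no round opens, the previous participants and their stored gradients are kept.

**Step 3 (probing slots).** The BS broadcasts a fresh $\gamma_t\sim\mathcal N(0,I_V)$ and the scalar $\langle\gamma_t,\hat m_t\rangle$. Participant $i$ rounds $\lambda_i\langle\gamma_t,\hat g_i-\hat m_t\rangle/\nu$ to an adjacent integer $k_i$, independently and without bias. It sends $k_i$, retransmitting until delivery. The signed Elias gamma code [24] uses at most $1+2\log_2(1+2|k_i|)$ bits.

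**Step 4 (probing slots).** With $s_t=\operatorname{sign}(\sum_ik_i)$, the BS sets
$$\omega_{t+1}(\xi)=\min\Big\{M,\ \omega_t(\xi)\exp\big(\eta s_t\langle\gamma_t,g(w_t,\xi)\rangle-\eta^2\|g(w_t,\xi)\|^2\big)\Big\}.\tag{2}$$

**Step 5 (stepping slots).** The BS sets $w_{t+1}=w_t-\alpha\hat m_t/\|\hat m_t\|$, with $0/0=0$.

Variables that are not updated keep their values. The output $\hat w$ is drawn uniformly from $w_1,\dots,w_H$. To evaluate $\omega_t(\xi)$, the BS replays (2) from the stored triples $(w,\gamma,s)$.

## IV. Convergence Analysis and Problem Formulation

### A. Basic Assumptions

- **Assumption 1:** $\nabla F$ is $L$-Lipschitz, and $F(0)-\inf F\le\Delta$.
- **Assumption 2:** For all $w$ and $u$, $\mathbb E_{P_u}g(w,\xi)=\nabla F_u(w)$ and $\mathbb E_P\|g(w,\xi)\|^2\le G^2$.
- **Assumption 3:** For all $w$, $\sum_u\tau_u\|\nabla F_u(w)-\nabla F(w)\|^2\le Z^2$. By Assumption 2, we may take $Z\le G$.
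- **Assumption 4:** $\mathrm{KL}(P\|Q)\le K$, where $0<K<\infty$.

Write $r=dP/dQ$, and let $M\in[1,\infty]$ be any upper bound on $r$. The choice $M=\infty$ is always allowed. A protocol is *$\varepsilon$-accurate* if $\mathbb E\|\nabla F(\hat w)\|\le\varepsilon$ on every instance satisfying the assumptions.

Compared with [1], we bound the second moment of the gradient instead of its variance, and we do not assume bounded model weights. We also measure the gradient norm instead of its square.

Assumption 4 concerns the divergence that likelihood-based training of diffusion models controls [25]. It also covers finite datasets. If $P$ is uniform on $D_0$ distinct digital samples, then $\mathrm{KL}(P\|Q)$ is their average negative log-likelihood under $Q$, minus $\ln D_0$.

### B. Convergence Analysis

Fix $0<\varepsilon\le G$ and set
$$\begin{gathered}
\zeta=\frac{\varepsilon}{21},\quad \eta=\frac{\zeta}{G^2},\quad \alpha=\frac\zeta L,\quad T=\frac{KG^2}{\zeta^2},\quad N=\frac{2L\Delta}{\zeta^2},\quad H=\lceil\max\{T,N\}\rceil,\\
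S=\min\big\{U,\max\{1,\lceil Z^2/\zeta^2\rceil\}\big\},\quad \nu=\frac{\zeta}{\sqrt S},\quad b_i=\Big\lceil\frac{\lambda_iG^2}{\zeta^2}\Big\rceil,\quad b_0=\Big\lceil\min\{M^2,e^T\}\frac{G^4}{\zeta^4}\Big\rceil.
\end{gathered}\tag{3}$$
Progress is measured by the unnormalized relative entropy
$$\Phi(\omega)=\mathbb E_Q\big[r\ln(r/\omega)-r+\omega\big]\ge0,$$
which satisfies $\Phi(\omega_1)\le K$. The first lemma quantifies the value of one sign.

**Lemma 1:** Fix $w$ and a positive $Q$-integrable $\omega$ with $\Phi(\omega)<\infty$. Let $\gamma\sim\mathcal N(0,I_V)$, and let $s\in[-1,1]$ depend on $\gamma$ arbitrarily. The result $\omega^+$ of update (2) satisfies
$$\mathbb E\Phi(\omega^+)\le\Phi(\omega)-\eta\,\mathbb E\big[s\langle\gamma,\nabla F(w)-m(\omega,w)\rangle\big]+\eta^2G^2.\tag{4}$$
Moreover, $\mathbb E[\omega^+(\xi)^2]\le2\omega(\xi)^2$ for every $\xi$.

*Proof:* See Appendix A. ∎

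Let $\delta_t=\nabla F(w_t)-m_t$. Let $\mathbb E_t$ denote expectation conditioned only on slot $t$ being a probing slot.

**Lemma 2:** For every $t$,

(a) $\mathbb E\|\hat m_t-m_t\|\le\zeta$;

(b) $\mathbb E_t[s_t\langle\gamma_t,\delta_t\rangle]\ge\sqrt{2/\pi}\,\mathbb E\|\delta_t\|-5\zeta$;

(c) $\mathbb E_t\big[\frac1S\sum_i|k_i|\big]\le1+(Z+\zeta+\mathbb E\|\delta_t\|)/(\sqrt S\zeta)$.

*Proof:* See Appendix B. ∎

**Theorem 1:** FedGS is $\varepsilon$-accurate. With $n=\min\{U,1+Z^2/\varepsilon^2\}$, its total uplink satisfies
$$\mathbb EB\le ST\Big[1+2\log_2\Big(23+\frac{2Z}{\sqrt S\zeta}\Big)\Big]=O\Big(\frac{KG^2}{\varepsilon^2}\,n\log\Big(2+\frac{Z^2}{n\varepsilon^2}\Big)\Big).\tag{5}$$
Its expected number of rounds is at most $\min\{T,N+1\}$, and
$$\mathbb EW=O\Big(\frac{G^2}{\varepsilon^2}\min\Big\{\frac{KG^2}{\varepsilon^2},\,1+\frac{L\Delta}{\varepsilon^2}\Big\}\Big).\tag{6}$$

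*Proof:* See Appendix C. ∎

Bound (5) contains none of $V$, $L$ and $\Delta$. By (6), the number of gradient evaluations never exceeds the order of the standard bound for uncompressed stochastic gradient descent. Devices also compute $ST$ inner products in expectation. The BS draws $Hb_0$ synthetic samples, which is polynomial in the parameters when $M$ is finite.

The next corollary covers generators that miss part of the support of $P$.

**Corollary 1:** In place of Assumption 4, suppose that some distribution $P'$ satisfies $\mathrm{KL}(P'\|Q)\le K$ and $dP'/dQ\le M$. Suppose also that $\mathbb E_{P'}\|g(w,\xi)\|^2\le G^2$ and $\|\mathbb E_{P'}g(w,\xi)-\nabla F(w)\|\le\varepsilon$ for all $w$. Then FedGS achieves $\mathbb E\|\nabla F(\hat w)\|\le3\varepsilon$ with costs of the same order.

The uplink is also paid only once when several architectures or pruning masks are tried.

**Corollary 2:** Let the BS train $I$ models in succession on the same data. Each loss may be chosen after seeing the earlier outputs, and all must satisfy Assumptions 1–3 with common constants. Carry $\omega$ from one task to the next, and probe with probability $T/(IH)$. Then the expected gradient norm, averaged over the $I$ outputs, is at most $\varepsilon$. The total uplink for all tasks obeys (5).

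Both corollaries are proved in Appendix C.

### C. Energy Consumption Analysis

Let $e_u^{\rm cp}$ be the energy of one gradient evaluation on device $u$. We charge each inner product in Step 3 at the same price. Sending one bit at power $p$ costs $p/R_u(p)$, where $R_u(p)$ is the uplink rate. Assume that $R_u>0$ and $q_u$ are continuous, and define
$$e_u^{\rm cm}=\min_{p^{\min}\le p\le p^{\max}}\frac{p}{R_u(p)\,(1-q_u(p))}.\tag{7}$$

An attempt to send $\ell$ bits delivers $\ell(1-q_u(p))$ bits on average. Hence, under any protocol, the expected radio energy of device $u$ is at least $e_u^{\rm cm}$ times its expected number of delivered bits. FedGS attains equality by using the minimizing power. Power control thus separates across devices. Because packets are retransmitted, the equal outage probabilities imposed in [1] are not needed.

### D. Problem Formulation

We seek the smallest device energy that suffices for every smooth model:
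$$\mathcal P1:\qquad \mathcal E^\star=\sup_{V,L,\Delta}\ \inf_{\varepsilon\text{-accurate protocols}}\ \sup_{\text{instances}}\ \mathbb E[\text{total device energy}].$$
The quantities $U$, $K$, $G$, $Z$, $\varepsilon$ and the energy prices are held fixed.

## V. Optimality of the Design

Throughout this section $\tau_u=1/U$. The symbol $c$ denotes a sufficiently small universal constant, and $\varepsilon\le cG\min\{1,\sqrt K\}$.

### A. Communication

**Theorem 2:** Let $L\Delta\ge\varepsilon^2/c$ and $n_0=\min\{n,1+1/K\}$. For every $\varepsilon$-accurate protocol there is an instance with a convex loss on which
$$\mathbb EB\ge c\,n_0\min\{V,\ KG^2/\varepsilon^2\}.$$
This holds even if each device knows its own distribution exactly.

*Proof:* See Appendix D. ∎

Suppose $V\ge KG^2/\varepsilon^2$. Then (5) is optimal up to a constant when $Z=O(\varepsilon)$. It is optimal up to its logarithm when $U$ is bounded, and also when $K\le1/n$. For very large $K$, Theorem 2 gives $\Omega(V)$ bits, so Assumptions 1–3 alone cannot remove the dependence on the model size.

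### B. Computation

**Theorem 3:** There is a finite $\Lambda=\Lambda(V,K,G,\varepsilon)$ with the following property. If $L\Delta\ge\Lambda$, then for every $\varepsilon$-accurate protocol there is an instance with identical devices on which
$$\mathbb EW\ge c\,\frac{G^2}{\varepsilon^2}\min\{V,\ KG^2/\varepsilon^2\}.$$
In the worst case, the devices must also evaluate gradients at $c\min\{V,KG^2/\varepsilon^2\}$ distinct models in expectation.

*Proof:* See Appendix E. ∎

The second statement shows that, in this regime, FedGS also has the optimal number of rounds among protocols that use one model per round. Our value of $\Lambda$ is exponential in $\min\{V,KG^2/\varepsilon^2\}$. We do not claim that (6) is tight for moderate $L\Delta$.

### C. Minimum Energy

Bars and underbars denote maxima and minima over devices.

**Theorem 4:** Up to universal constant factors,
$$\frac{KG^2}{\varepsilon^2}\Big(\underline e^{\rm cp}\frac{G^2}{\varepsilon^2}+\underline e^{\rm cm}n_0\Big)\ \lesssim\ \mathcal E^\star\ \lesssim\ \frac{KG^2}{\varepsilon^2}\Big(\bar e^{\rm cp}\frac{G^2}{\varepsilon^2}+\bar e^{\rm cm}n\log\Big(2+\frac{Z^2}{n\varepsilon^2}\Big)\Big).$$
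In particular, suppose that every $e_u^{\rm cp}$ is of order $e^{\rm cp}$ and that $\bar e^{\rm cm}=O(e^{\rm cp})$. Then, for all $U$ and $Z$,
$$\mathcal E^\star=\Theta\big(e^{\rm cp}KG^4/\varepsilon^4\big).$$

*Proof:* The upper bound follows from Theorem 1 and (7), since the number $ST$ of inner products is $O(KG^4/\varepsilon^4)$. For the lower bound, take $V$ and $L\Delta$ large. Theorems 2 and 3 each give one term, and the larger term is at least half their sum. The last claim follows from $n\log(2+Z^2/(n\varepsilon^2))=O(n+Z^2/\varepsilon^2)=O(G^2/\varepsilon^2)$. ∎

The condition on the prices is mild. With the parameters in [1, Table I], an evaluation costs about $10^{-3}$ J or more, while a transmitted bit costs less than $10^{-7}$ J.

## VI. Conclusion

This paper showed that a generator at divergence $K$ replaces the model size by $KG^2/\varepsilon^2$ as the scale of the total uplink in nonconvex FL. FedGS attains this scale by using the uplink to correct the generator, and matching converses determine the minimax device energy.

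Three questions remain. The first is the exact dependence of the uplink on heterogeneity when there are many devices and $K\gg1/n$. The second is the optimal computation for moderate $L\Delta$. The third is whether guided diffusion sampling can realize the weights (2) efficiently when the density ratio is large.

## Appendix A: Proof of Lemma 1

Fix $\xi$. Write $x=g(w,\xi)$, $v=\mathbb E[s\gamma]$ and $\varphi=\exp(\eta s\langle\gamma,x\rangle-\eta^2\|x\|^2)$. Then
$$\mathbb E\ln\varphi=\eta\langle v,x\rangle-\eta^2\|x\|^2.\tag{A.1}$$

Since $e^{-y}\ge1-y$, we have $e^y\le y+2\cosh y-1$. Using $|s|\le1$ and $\mathbb E\cosh(\eta\langle\gamma,x\rangle)=e^{\eta^2\|x\|^2/2}$, we get
$$\mathbb E\varphi\le e^{-\eta^2\|x\|^2}\big(\eta\langle v,x\rangle+2e^{\eta^2\|x\|^2/2}-1\big)\le\eta\langle v,h(x)\rangle+1.\tag{A.2}$$
The last step is $2z-z^2\le1$ with $z=e^{-\eta^2\|x\|^2/2}$.

The integrand of $\Phi$ is nondecreasing in $\omega$ for $\omega\ge r$, and $r\le M$. Capping at $M$ therefore cannot increase $\Phi$. By (A.1), (A.2) and Assumption 2,
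$$\begin{aligned}\mathbb E\Phi(\omega^+)-\Phi(\omega)&\le-\mathbb E_P[\mathbb E\ln\varphi]+\mathbb E_Q[\omega\,(\mathbb E\varphi-1)]\\&\le-\eta\langle v,\nabla F(w)\rangle+\eta^2G^2+\eta\langle v,m(\omega,w)\rangle.\end{aligned}$$
This is (4). Finally,
$$\mathbb E\varphi^2\le2e^{-2\eta^2\|x\|^2}\,\mathbb E\cosh(2\eta\langle\gamma,x\rangle)=2.\qquad∎$$

## Appendix B: Proof of Lemma 2

For vectors or scalars $x$ and $y$, with $0/0=0$, the triangle inequality gives
$$\langle x,y/\|y\|\rangle\ge\|y\|-\|x-y\|\ge\|x\|-2\|x-y\|.\tag{B.1}$$

*Part (a).* By Lemma 1, each slot multiplies $\mathbb E[\omega_t(\xi)^2]$ by at most $1+T/H$. Hence $\mathbb E[\omega_t(\xi)^2]\le\min\{M^2,e^T\}$. Also $\|h\|\le1/\eta=G^2/\zeta$. Therefore
$$\mathbb E\|\hat m_t-m_t\|^2\le\frac{\min\{M^2,e^T\}\,G^4}{\zeta^2b_0}\le\zeta^2.$$
The same bounds show that $\omega_t$ is almost surely $Q$-integrable and that $\mathbb E\|\delta_t\|<\infty$.

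*Errors of the stored gradients.* Condition on all the coins, with $t$ a probing slot. The slot in which the current round opened is then fixed. The model in that slot was $w_t$, and the participants and samples were drawn afresh.

Write $\hat g_i=\nabla F_{u_i}(w_t)+z_i$. Given the model and the participants, the $z_i$ are independent and centered, and
$$\mathbb E\|z_i\|^2\le b_i^{-1}\,\mathbb E_{P_{u_i}}\|g(w_t,\xi)\|^2.$$
In both participation modes, $\mathbb E\sum_i\lambda_ia_{u_i}=\sum_u\tau_ua_u$ for any values $a_u$. Since $\lambda_i^2/b_i\le\lambda_i\zeta^2/G^2$, Assumption 2 gives
$$\mathbb E_t\sum_i\lambda_i^2\|z_i\|^2\le\zeta^2.\tag{B.2}$$
Sampling the devices adds variance at most $Z^2/S\le\zeta^2$ if $S<U$, and none if $S=U$. Thus $\hat g=\sum_i\lambda_i\hat g_i$ satisfies $\mathbb E_t\|\hat g-\nabla F(w_t)\|^2\le2\zeta^2$.

*Part (b).* The coins of slot $t$ are independent of $(\omega_t,w_t,\hat m_t)$. Because $\sum_i\lambda_i=1$,
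$$\nu\sum_ik_i=\langle\gamma_t,\delta_t\rangle+Y,\qquad Y=\big\langle\gamma_t,(\hat g-\nabla F(w_t))-(\hat m_t-m_t)\big\rangle+Y_0.$$
Here the rounding error $Y_0$ has second moment at most $S\nu^2/4=\zeta^2/4$. The vector $\gamma_t$ is fresh, and $\mathbb E|\langle\gamma_t,x\rangle|=\sqrt{2/\pi}\,\|x\|$. Hence
$$\mathbb E_t|Y|\le\sqrt{2/\pi}\,(\sqrt2+1)\zeta+\zeta/2\le2.5\zeta.$$
By (B.1), $s_t\langle\gamma_t,\delta_t\rangle\ge|\langle\gamma_t,\delta_t\rangle|-2|Y|$. Taking expectations proves (b).

*Part (c).* Unbiased rounding to an adjacent integer preserves the absolute value in expectation. Therefore
$$\nu\,\mathbb E_t\sum_i|k_i|\le\mathbb E_t\sum_i\lambda_i\|\hat g_i-\hat m_t\|\le\sqrt S\zeta+Z+\mathbb E\|\delta_t\|+\zeta.$$
The last step uses (B.2) with the Cauchy–Schwarz inequality, Assumption 3, and part (a). Dividing by $S\nu=\sqrt S\zeta$ proves (c). ∎

## Appendix C: Proofs of Theorem 1 and Its Corollaries

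*Accuracy of the synthetic gradient.* Lemma 1 and Lemma 2(b) give
$$\mathbb E\Phi(\omega_{t+1})\le\mathbb E\Phi(\omega_t)-\frac{\eta T}{H}\Big(\sqrt{2/\pi}\,\mathbb E\|\delta_t\|-5\zeta-\eta G^2\Big).$$
Let $\bar\delta=H^{-1}\sum_t\mathbb E\|\delta_t\|$. Sum over $t$, and use $\Phi\ge0$ and $\Phi(\omega_1)\le K$. This yields
$$\sqrt{2/\pi}\,\bar\delta\le\frac K{\eta T}+\eta G^2+5\zeta=7\zeta,\qquad\text{so}\qquad\bar\delta\le9\zeta.\tag{C.1}$$

*Stationarity.* By smoothness, (B.1) and Lemma 2(a),
$$\mathbb EF(w_{t+1})\le\mathbb EF(w_t)-\frac{\alpha N}{H}\Big(\mathbb E\|\nabla F(w_t)\|-2\mathbb E\|\delta_t\|-2\zeta-\frac{L\alpha}2\Big).$$
Summing over $t$ gives
$$\mathbb E\|\nabla F(\hat w)\|\le\frac\Delta{\alpha N}+\frac{L\alpha}2+2\bar\delta+2\zeta=3\zeta+2\bar\delta\le\varepsilon.\tag{C.2}$$

*Costs.* The expected number of messages is $ST$. By Lemma 2(c) and (C.1), the average of $\mathbb E_t|k_i|$ over $t$ and $i$ is at most $11+Z/(\sqrt S\zeta)$. Jensen's inequality, applied to the code length, gives (5).

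The number of rounds is at most the number of probes. It is also at most one plus the number of steps. Its expectation is therefore at most $\min\{T,N+1\}$. Each round uses $\sum_ib_i\le S+G^2/\zeta^2\le3G^2/\zeta^2$ evaluations, which gives (6). ∎

*Corollary 1.* Define $\Phi$ with $r=dP'/dQ$. In Appendix A, $\|v\|\le\sqrt{2/\pi}$, so the right side of (4) increases by at most $\eta\sqrt{2/\pi}\,\varepsilon$. Then (C.1) becomes $\bar\delta\le9\zeta+\varepsilon$, and the remaining steps apply with this value. ∎

*Corollary 2.* Open a new round at the first probe of each task. Lemma 2 still holds, since $(1+T/(IH))^{IH}\le e^T$. Telescoping $\Phi$ over all $IH$ slots gives (C.1) for the overall average. Apply the descent estimate to each task and average the results. The expected number of probes is still $T$, so (5) follows as before. ∎

## Appendix D: Proof of Theorem 2

*The instances.* Put $C=10^4$ and
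$$k=\max\Big\{1,\Big\lfloor\min\Big\{U,\frac{Z^2}{4C^2\varepsilon^2},\frac1K\Big\}\Big\rfloor\Big\},\quad a=\frac{C\varepsilon\sqrt k}{G},\quad D=\min\Big\{V,\Big\lfloor\frac{KG^2}{200C^2\varepsilon^2}\Big\rfloor\Big\}.$$
Then $k=\Theta(n_0)$, $a\le1/2$, $D\ge1$ and $Da^2\le kK/200$.

Form $k$ groups of $\lfloor U/k\rfloor$ devices. Each group has total weight $\lambda\in[1/(2k),1/k]$. Let $Q$ be uniform on $\{\pm1\}^D$, embedded in the first $D$ coordinates of $\mathbb R^V$. Draw $\theta_1,\dots,\theta_k$ independently and uniformly from $\{\pm1\}^D$. Devices in group $i$ hold the product distribution with mean $a\theta_i$. Leftover devices hold $Q$. Let
$$f(w,\xi)=R(w)-\frac{G}{2\sqrt D}\langle\xi,w\rangle,\qquad R(w)=\frac G2\sqrt{\frac{G^2}{4L^2}+\|w\|^2}.$$
This loss is convex and $L$-smooth, and $\|g\|\le G$. With $X=\sum_i\theta_i$,
$$\nabla F(w)=\nabla R(w)-\mu,\qquad\mu=\frac{Ga\lambda}{2\sqrt D}X.$$
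The heterogeneity is zero if $k=1$, and it is at most $Ga/2\le Z$ otherwise.

Since $\|\mu\|\le G/4$, direct minimization gives $F(0)-\inf F\le\|\mu\|^2/L$. With probability at least $0.99$ we have $\|X\|\le10\sqrt{kD}$. In that case $\|\mu\|\le5C\varepsilon$, and Assumption 1 holds.

If $k=1$, then $\mathrm{KL}(P\|Q)\le Da^2\le K$. If $k\ge2$, let $r_i$ be the density of group $i$ with respect to $Q$. Then $r-1=\lambda\sum_i(r_i-1)$. At each $\xi$, the summands are independent and centered over $\theta$. Since $Da^2\le1$,
$$\mathbb E_\theta\mathrm{KL}(P\|Q)\le\mathbb E_\theta\mathbb E_Q(r-1)^2=\lambda^2k\big((1+a^2)^D-1\big)\le\frac{2Da^2}k\le\frac K{100}.$$
Thus all assumptions hold with probability at least $0.98$ over $\theta$.

*An accurate output is correlated with $X$.* Suppose $\mathbb EB\le B_0$ on every valid instance. Cut the protocol off if it would exceed $100B_0$ delivered bits. By Markov's inequality, with overall probability at least $0.96$ it finishes with $\|\nabla F(\hat w)\|\le100\varepsilon$. On that event, $\hat X=2\sqrt D\,\nabla R(\hat w)/(Ga\lambda)$ satisfies $\|\hat X-X\|\le0.04\sqrt{kD}$.

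Let $e=\hat X/\|\hat X\|$, with $e=0$ if there is no output. We have $\mathbb E\|X\|^2=kD$ and $\mathbb E\|X\|^4\le3(kD)^2$. Hölder's inequality then gives $\mathbb E\|X\|\ge\sqrt{kD/3}$. Apply (B.1) on the success event and the Cauchy–Schwarz inequality on its complement:
$$\mathbb E\langle X,e\rangle\ge\big(3^{-1/2}-2\sqrt{0.04}-0.08\big)\sqrt{kD}\ge0.09\sqrt{kD}.\tag{D.1}$$

*Correlation requires bits.* Let $\Pi$ consist of the truncated transcript and all public randomness, including that of the BS and the channel. Given this randomness, the possible transcripts form a prefix-free set. Hence $I(\theta;\Pi)\le100B_0\ln2$.

The probability of a transcript is a product of factors, each involving a single $\theta_i$. The $\theta_i$ are therefore independent given $\Pi$, and their conditional variances add. It follows that
$$\mathbb E\|\mathbb E[X|\Pi]\|^2=\sum_{i,l}\mathbb E\big(\mathbb E[\theta_{il}|\Pi]\big)^2\le2\sum_{i,l}I(\theta_{il};\Pi)\le2I(\theta;\Pi).\tag{D.2}$$
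The first inequality is Pinsker's. The second uses the independence of the signs $\theta_{il}$.

Since $e$ is a function of $\Pi$, (D.1) and (D.2) give $0.09^2\,kD\le200B_0\ln2$. This proves the theorem. ∎

## Appendix E: Proof of Theorem 3

We hide a path in a binary tree. Each node on the path uses about $\varepsilon^2/G^2$ nats of the divergence budget and takes about $G^2/\varepsilon^2$ evaluations to pass.

### 1) Construction

Put $\varrho=1/200$, $\sigma=\varrho^2G/(160\varepsilon)\ge1$ and $D=\min\{V,\lfloor2K\sigma^2\rfloor\}\ge1$. The loss uses only the first $D$ coordinates of $w$, which we denote by $w_1,\dots,w_D$ in this appendix.

A sample has one entry $\xi_v$ for every sign string $v$ of length less than $D$. Under $Q$, the entries are independent $\mathcal N(0,\sigma^2)$. For $\theta\in\{\pm1\}^D$, the distribution $P_\theta$ shifts the mean at node $\theta_{<j}=(\theta_1,\dots,\theta_{j-1})$ to $\theta_j$, for each $j\le D$. All devices hold $P_\theta$. Then $\mathrm{KL}(P_\theta\|Q)=D/(2\sigma^2)\le K$.

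Take $\operatorname{sgn}0=1$, and define on $\mathbb R$
$$d(y)=\min\{1,2\,||y|-1|\},\qquad\kappa(y)=(1-d(y)^2)^2,$$
$$\chi(y)=\operatorname{sgn}(y)\max\{0,\min\{4|y|,\,1,\,4-|y|\}\}.$$
The function $\kappa$ vanishes unless $1/2<|y|<3/2$, and $|\kappa'|\le8d$.

Let $\phi_1,\phi_2,\phi_3$ vanish at $0$ and have derivatives $d\chi$, $2d\,\mathbf 1\{|y|\le1\}$ and $\chi$, respectively. Then $|\phi_1|,|\phi_3|\le4$ and $|\phi_2|\le2$. Let $\beta:\mathbb R\to[0,1]$ have a Lipschitz derivative with $|\beta'|\le8$, with $\beta=1$ on $|y|\le1/4$ and $\beta=0$ on $|y|\ge1/2$.

Set $y_j=w_j/\varrho^j$ and $y_{D+1}=0$. Let $v_j=(\operatorname{sgn}y_1,\dots,\operatorname{sgn}y_{j-1})$ and $\Gamma_j=\prod_{i<j}\kappa(y_i)$. Define
$$f_0(w,\xi)=\sum_{j=1}^D\varrho^j\Gamma_j\psi_j+\Psi(w),\qquad\psi_j=\phi_1(y_j)-\xi_{v_j}\phi_2(y_j)+\varrho^2\phi_3(y_j)\beta(y_{j+1}).$$
Here $\Psi\ge0$ is the Huber-smoothed distance to the box $\{|y_j|\le2\text{ for all }j\}$. If $\bar w$ is the projection of $w$ onto the box, then
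$$\nabla\Psi(w)=\frac{w-\bar w}{\max\{\|w-\bar w\|,\varrho^D\}}.$$

The factor $\Gamma_j$ vanishes near every hyperplane on which $v_j$ changes. All the scalar factors are bounded and have bounded Lipschitz derivatives. Thus $f_0$ is differentiable, and $F_0=\mathbb E_{P_\theta}f_0$ has a finite smoothness constant and a finite initial gap, uniformly in $\theta$.

Write $d_j=d(y_j)$, $\Gamma_0=0$ and $E_j=\sum_{i>j}\varrho^{i-j}\psi_i\prod_{j<l<i}\kappa(y_l)$. Then
$$\begin{aligned}\partial_jf_0={}&\Gamma_j\Big[d_j\big(\chi(y_j)-2\xi_{v_j}\mathbf 1\{|y_j|\le1\}\big)+\kappa'(y_j)E_j\Big]+\partial_j\Psi\\&+\varrho^2\Gamma_j\chi(y_j)\beta(y_{j+1})+\varrho\,\Gamma_{j-1}\phi_3(y_{j-1})\beta'(y_j).\end{aligned}\tag{E.1}$$
Since $d^2\le1-\kappa^2\le4d^2$, telescoping gives, for every $l\le D+1$,
$$\frac{1-\Gamma_l^2}{4}\le\sum_{j<l}\Gamma_j^2d_j^2\le1.\tag{E.2}$$
Let $J\le D+1$ be the first index with $|y_J|<1/2$. Then $\Gamma_j=0$ for $j>J$.

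### 2) The second moment

In $L^2(P_\theta)$, each $\xi_v$ has norm at most $2\sigma$, and each $\psi_i$ has norm at most $9\sigma$. The bracket in (E.1) therefore has norm at most $d_j(1+4\sigma+72\sigma/199)\le6\sigma d_j$. By (E.2), these terms contribute at most $6\sigma$ to the $L^2$ norm of the gradient.

The two terms on the second line of (E.1) are nonzero only for $j\in\{J-1,J\}$ and $j\in\{J,J+1\}$, respectively. Together they contribute at most $2\varrho^2+64\varrho<1$. Since $\|\nabla\Psi\|\le1$,
$$\mathbb E_{P_\theta}\|\nabla f_0\|^2\le(8\sigma)^2.\tag{E.3}$$

### 3) A small gradient reveals the path

We claim that
$$(\operatorname{sgn}w_1,\dots,\operatorname{sgn}w_D)\ne\theta\quad\Longrightarrow\quad\|\nabla F_0(w)\|\ge\varrho^2/2.\tag{E.4}$$
The gradient of $F_0$ is (E.1) with each $\xi_{v_j}$ replaced by its mean $\mu_j$. This mean is $\theta_j$ if $v_j=\theta_{<j}$, and $0$ otherwise. After this replacement $|\psi_i|\le7$, so $|\kappa'(y_j)E_j|\le56d_j/199\le d_j/2$.

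Suppose first that some $|y_j|>3$. Then $\nabla\Psi$ is a unit vector supported on coordinates with $|y_i|>2$. On those coordinates, every nonzero term of (E.1) has the sign of $y_i$. Hence $\|\nabla F_0\|\ge1$.

Now suppose all $|y_j|\le3$, and let $M_j$ denote the first line of the right side of (E.1). For $j<J$ we have $\chi(y_j)=\operatorname{sgn}y_j$ and $\mu_j\in\{0,\pm1\}$. Therefore $|M_j|\ge\Gamma_jd_j/2$. If in addition $\mu_j\operatorname{sgn}y_j\le0$, then $M_j\operatorname{sgn}y_j\ge0$. Among the indices $j<J$, the second line of (E.1) is nonzero only at $j=J-1$. There it equals $\varrho^2\Gamma_j\beta(y_J)\operatorname{sgn}y_j$. Three cases remain.

- **Case 1: $\Gamma_J\le1/2$.** By (E.2), $\|\nabla F_0\|\ge\sqrt3/8-\varrho^2$.

- **Case 2: $\Gamma_J>1/2$, $J\le D$, and either $\mu_J\ne0$ or $|y_J|\ge1/4$.** Here $d_J=1$, $\kappa'(y_J)=0$ and $|\chi(y_J)-2\mu_J|\ge1$. Hence $|\partial_JF_0|\ge1/2-\varrho^2-32\varrho>0.3$.

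- **Case 3: all other configurations.** Then $\Gamma_J>1/2$, $\beta(y_J)=1$ and $v_J\ne\theta_{<J}$. When $J=D+1$, the last fact is the hypothesis of (E.4). In particular $J\ge2$, and $j=J-1$ satisfies $\mu_j\operatorname{sgn}y_j\le0$. Hence $\operatorname{sgn}(y_j)\,\partial_jF_0\ge\varrho^2\Gamma_j\ge\varrho^2/2$.

This proves (E.4).

Take $f=Gf_0/(8\sigma)$. By (E.3), Assumption 2 holds. Replacing $f(w,\xi)$ by $f(aw,\xi)/a$ preserves gradient values and the product of the smoothness constant and the initial gap. So Assumption 1 can be met whenever $L\Delta$ exceeds a finite $\Lambda$.

By (E.4), an output with a wrong sign has gradient norm at least $10\varepsilon$. An $\varepsilon$-accurate protocol therefore recovers all of $\theta$ with probability at least $0.9$.

### 4) Finding the path is expensive

Draw $\theta$ uniformly, and merge all parties into one algorithm. Answer an evaluation at $(w,\xi)$ with the entries $\xi_{v_1},\dots,\xi_{v_D}$, which determine the gradient.

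An evaluation *reaches* level $j$ if $v_j=\theta_{<j}$. It *leaves* at level $j$ if, in addition, $\operatorname{sgn}w_j\ne\theta_j$. Each evaluation leaves at no more than one level.

Fix $j$, condition on $\theta_{<j}$, and put $k=\lceil\sigma^2/50\rceil$. Stop the run when it requests the $k$-th evaluation that reaches level $j$, before answering it. Compare the true experiment with a reference experiment in which node $\theta_{<j}$ and all its descendants have mean zero. In the reference experiment, the run is independent of $\theta_j,\dots,\theta_D$.

Only evaluations that reach level $j$ read entries whose laws differ between the two experiments. In the reference experiment, such an evaluation reads node $\theta_{<i}$ with probability $2^{j-i}$ for $i\ge j$. It thus reads at most two differing entries on average. Each newly read differing entry contributes $1/(2\sigma^2)$ to the divergence, and an entry read again contributes nothing.

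By the chain rule, the KL divergence of the reference law of $(\theta,\text{stopped run})$ from its true law is at most $(k-1)/\sigma^2\le1/50$. By Pinsker's inequality, the two laws are within $0.1$ in total variation.

Consider three events:

(i) the protocol terminates before being stopped, and $\operatorname{sgn}\hat w_j\ne\theta_j$;

(ii) it is stopped, and at least $k/2$ of the $k$ evaluations leave at level $j$;

(iii) it neither terminates nor is stopped.

In the reference experiment, $\theta_j$ is a fair sign independent of the run. The union of these events therefore has probability at least $1/2$ there, and at least $0.4$ in the true experiment. In the true experiment, (iii) has probability zero, and (i) has probability at most $0.1$ after averaging over $\theta_{<j}$. Hence (ii) has probability at least $0.3$.

Summing over the levels gives
$$\mathbb EW\ge0.15\,kD\ge0.003\,\sigma^2D.$$
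Evaluations that leave at different levels use different models, so the expected number of distinct models is at least $0.3D$. Each bound holds on average over $\theta$, and hence for some $\theta$. ∎
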